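# Cumulative covariance tests with asymptotically valid level in every dimension, and the cost of the marginal null

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Xu, Zhou and Zhu (2023) test whether any of $p$ continuous covariates has a marginal effect on the mean of a response. Their normal calibration rests on conditional moment bounds and on two conditions restricting the dependence among the covariates. We control the level without these conditions, assuming only that the standardized response has a bounded $q$th moment for a known $q>2$. Their statistic is compared with a sign-flip quantile plus a margin of order slightly larger than $pn^{2/q-2}$, where $n$ is the sample size. The asymptotic level is at most the nominal one, uniformly over all dimensions and dependence structures. If $p=o(n^{2-4/q})$, the margin can be made negligible, and the test then has asymptotically exact level and the local power of its oracle-calibrated version. We also prove that no uniformly valid test can remove the term $pn^{2/q-2}$ from its detection boundary. For the joint null hypothesis, under two-sided conditional moment bounds, a smaller margin is valid in every dimension, and this term disappears when $\log p=O(n^{1/7})$.

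**Key words:** Conditional mean independence; cumulative covariance; detection boundary; high dimension; uniform validity.

## 1 Introduction

Before modelling a response $Y$ by covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, one would like evidence against

$$H_0:\ E(Y\mid\mathbf x)=E(Y)\quad\text{almost surely}.\tag{1.1}$$

For large $p$, Zhong and Chen (2011) treated this problem within a linear model. Zhang et al. (2018) avoided a model by targeting the marginal hypothesis

$$H_0':\ E(Y\mid X_s)=E(Y)\quad\text{almost surely},\qquad s=1,\ldots,p.\tag{1.2}$$

Li et al. (2023) tested (1.2) with a rank statistic $T_{n,p}$ that estimates a sum of cumulative covariances (Zhou et al., 2020). Their main theorem asserts asymptotic normality under $H_0'$. It requires a covariate kernel to have no dominant eigenvalue and a small normalized fourth moment. Strong common factors violate the first requirement. Rare subpopulations in which many covariates move together violate the second.

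For related quadratic statistics the eigenvalue requirement has been removed. Wang and Xu (2022) justified sign flipping under arbitrary covariances. Huang et al. (2023) and Cai and Hu (2026) obtained Gaussian quadratic approximations, the latter with a multiplier bootstrap. Kim and Ramdas (2024) and Chatterjee and Ramdas (2025) altered the statistic to obtain normal limits. All of these retain a higher-moment condition on the normalized kernel, which in our problem is a restriction on the joint law of the covariates.

We ask what can be done with no such restriction. The answer differs between (1.1) and (1.2). Below, $\Delta$ is the sum of the cumulative covariances, $S/n$ is the order of the leading null fluctuation of $T_{n,p}$, $\operatorname{var}(Y)=1$, and all covariates have continuous distributions.

- Under a bounded $q$th moment of $Y$, $q>2$, we calibrate $T_{n,p}$ so that its asymptotic level is at most $\alpha$ uniformly over $H_0'$. Neither $p$ nor the dependence is restricted (Theorem 1).
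- If also $pn^{2/q}=o(nS)$, we obtain the distribution of $T_{n,p}$ under the null and local alternatives. With a suitable margin the calibration is then asymptotically exact and loses no local power. This covers every dependence structure when $p=o(n^{2-4/q})$ (Theorem 3).
- For tests valid over this moment class, the minimax detection boundary for $\Delta$ is $S/n+pn^{2/q-2}$ (Theorems 4 and 5). The dimension threshold therefore belongs to the hypothesis (1.2), and no other statistic can overcome it.
- Under $H_0$ and two-sided conditional moment bounds, a smaller critical value is valid for all $p$ and all covariate laws (Theorem 2). If $\log p=O(n^{1/7})$, the boundary is then $S/n$.

Section 2 constructs the tests and gives their level and local power. Section 3 establishes the detection boundaries, and Section 4 lists limitations. The proofs are in the supplement.

## 2 A New Calibration Procedure

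### 2.1 The existing test and its assumptions

Let $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be independent with common law $P$. Both $p$ and $P$ may vary with $n$. Throughout, each $X_s$ has a continuous distribution function $F_s$. Put $e=Y-E(Y)$, $v=E(e^2)\in(0,\infty)$, $N=n(n-1)/2$ and $(n)_k=n(n-1)\cdots(n-k+1)$. Indices in parentheses under a summation sign are distinct. With $\psi(a,b,c)=I(a<c)-I(b<c)$, the statistic is

$$T_{n,p}=\frac1{4(n)_5}\sum_{s=1}^p\sum_{(i,j,k,l,r)}(Y_i-Y_j)(Y_k-Y_l)\psi(X_{is},X_{js},X_{rs})\psi(X_{ks},X_{ls},X_{rs}).$$

Write $U_{is}=F_s(X_{is})$ and

$$G_{ij}=\sum_{s=1}^p\{(U_{is}^2+U_{js}^2)/2-\max(U_{is},U_{js})+1/3\},\qquad H_{ij}=e_ie_jG_{ij},\qquad S^2=E(H_{12}^2).$$

Under $H_0'$, this $S$ is the normalizing constant of Li et al. (2023).

**Assumption 1.** For constants $c_1,C_1>0$, $E(e^2\mid\mathbf x)\ge c_1$ and $E(e^4\mid\mathbf x)\le C_1$ almost surely.

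**Assumption 2.** $E(G_{12}G_{23}G_{34}G_{41})=o\{E^2(G_{12}^2)\}$ and $E(G_{12}^4)=o\{nE^2(G_{12}^2)\}$.

Li et al. (2023) impose Assumption 2, and Assumption 1 with $Y-E(Y\mid\mathbf x)$ in place of $e$. The two versions of Assumption 1 coincide under $H_0$. Their Theorems 2 and 3 state that $N^{1/2}T_{n,p}/S$ and $N^{1/2}T_{n,p}/S_{n,p}$ are asymptotically standard normal under $H_0'$. Here $S_{n,p}^2$ is, up to a factor tending to one, the average of the $H_{ij}^2$ with $E(Y)$ and $F_s$ replaced by their empirical versions. Both statements need qualification.

**Proposition 1.** *Let the covariates be independent and uniform on $(0,1)$, let $p\to\infty$, and let $\epsilon$ be an independent random sign. Both models below satisfy $H_0'$ and the assumptions of Li et al. (2023).*

*(a) If $Y=\epsilon$ and $p/n^2\to\infty$, then $nT_{n,p}/S_{n,p}\to0$ in probability.*

*(b) If $Y=\epsilon+n^2\operatorname{sign}\{(X_1-1/2)(X_2-1/2)\}I(X_3<n^{-2})$, then $nT_{n,p}/S\to0$ in probability.*

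Part (b) is why we center at $E(Y)$. Our main theorem replaces both assumptions by the following one.

**Assumption M.** Fix $q\in(2,\infty]$ and $C_0<\infty$. If $q<\infty$, assume $E|e|^q\le C_0v^{q/2}$. If $q=\infty$, assume $E(e^4)<\infty$ and $E(e^4\mid\mathbf x)\le C_0vE(e^2\mid\mathbf x)$ almost surely.

Let $\mathcal M_q=\mathcal M_q(C_0)$ be the class of such laws, and read $1/\infty$ as $0$. Assumption 1 implies Assumption M with $q=\infty$, and so does a bound on $|e|/v^{1/2}$.

### 2.2 Cumulative covariance as a squared norm

Let $\chi_s(\mathbf x,u)=I\{F_s(X_s)<u\}-u$. Regard $\phi(\mathbf x)=\{\chi_s(\mathbf x,\cdot)\}_{s\le p}$ as an element of $L^2[0,1]^p$. Then $G_{ij}=\langle\phi(\mathbf x_i),\phi(\mathbf x_j)\rangle$. Define

$$\xi=e\phi(\mathbf x),\qquad\mu=E\xi,\qquad\Sigma=E(\xi\otimes\xi),\qquad\Gamma=\Sigma-\mu\otimes\mu.$$

The sum of the cumulative covariances is $\Delta=\|\mu\|^2$, which vanishes exactly under $H_0'$. Also $S=\|\Sigma\|_{\rm HS}$, the Hilbert–Schmidt norm. We check in Section S.1 that

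$$\Delta\le\|\Sigma\|_{\rm op}\le S,\qquad vp^{1/2}/28\le S\le vp.\tag{2.1}$$

### 2.3 The proposed tests

Set $A_{ii}=0$ and, for $i\ne k$,

$$A_{ik}=\frac1{(n-2)_3}\sum_{s=1}^p\ \sum_{(j,l,r):\,j,l,r\notin\{i,k\}}\psi(X_{is},X_{js},X_{rs})\psi(X_{ks},X_{ls},X_{rs}).$$

The matrix $A$ is symmetric. Since $\psi$ is antisymmetric in its first two arguments, the rows of $A$ sum to zero and

$$T_{n,p}=N^{-1}\sum_{i<j}A_{ij}Y_iY_j=N^{-1}\sum_{i<j}A_{ij}e_ie_j.\tag{2.2}$$

Let $\dot Y_i=Y_i-\overline Y$ and $\widehat v=n^{-1}\sum_i\dot Y_i^2$. With independent random signs $\epsilon_i$, define

$$T^*=N^{-1}\sum_{i<j}A_{ij}\dot Y_i\dot Y_j\epsilon_i\epsilon_j,\qquad\widehat S^2=N^{-1}\sum_{i<j}A_{ij}^2\dot Y_i^2\dot Y_j^2.$$

Zhang et al. (2018) used a wild bootstrap of this form. Fix $\alpha\in(0,1)$, and let $\widehat c_\alpha$ be the conditional $1-\alpha$ quantile of $T^*$.

Take any $\tau_n\to\infty$ with $\tau_n=O(\log n)$, and let $\ell^2=\max_i\sum_jA_{ij}^2$. Our tests of $H_0'$ and $H_0$ are, respectively,

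$$\varphi'=I(T_{n,p}>\widehat c_\alpha+h'),\qquad h'=\tau_n\widehat v\,p\,n^{2/q-2},$$

$$\varphi=I(T_{n,p}>\widehat c_\alpha+h),\qquad h=\tau_n\widehat v\,n^{-2}\min(p,\ell).$$

The margin $h$ allows for influential observations in the sample, measured by row norms as in de Jong (1987). The larger margin $h'$ also allows for subpopulations too rare to have been sampled. Both tests use the covariates only through their ranks, and both are invariant under affine changes of $Y$.

### 2.4 Computational algorithm

Suppose $X_{is}$ and $X_{ks}$ have ranks $a<b$. Splitting the sum according to the position of $X_{rs}$ shows that coordinate $s$ contributes to $(n-2)_3A_{ik}$ the amount

$$\frac{(a-1)_3+(n-b)_3}{3}-\sum_{r=a}^{b-2}(r-1)(n-2-r).$$

These values can be tabulated once. The matrix $A$ then costs $O(n^2p)$ operations, and each draw of $T^*$ costs $O(n^2)$.

### 2.5 Asymptotic level

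Our main result removes Assumption 2 and weakens Assumption 1.

**Theorem 1.** *For every $q\in(2,\infty]$ and $C_0<\infty$,*

$$\limsup_{n\to\infty}\ \sup_{p\ge1}\ \sup\{E_P(\varphi'):\ P\in\mathcal M_q(C_0)\text{ satisfies }H_0'\}\le\alpha.$$

For the joint null the smaller margin suffices.

**Theorem 2.** *For fixed $c_1$ and $C_1$,*

$$\limsup_{n\to\infty}\ \sup_{p\ge1}\ \sup\{E_P(\varphi):\ P\text{ satisfies Assumption 1 and }H_0\}\le\alpha.$$

### 2.6 Asymptotic distribution under the null and local alternatives

Let $Z$ be a centered Gaussian element with covariance $\Gamma$, and put

$$\mathcal Q_0=\|Z\|^2-\operatorname{tr}\Gamma,\qquad\mathcal Q_\mu=\|Z+n^{1/2}\mu\|^2-\operatorname{tr}\Gamma.$$

Let $c_\alpha$ be the $1-\alpha$ quantile of $\mathcal Q_0$. We call $\Psi=\operatorname{pr}(\mathcal Q_\mu>c_\alpha)$ the oracle power. It equals $\alpha$ under $H_0'$. Write $d_K$ for the Kolmogorov distance.

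**Theorem 3.** *Suppose that $\Delta=O(S/n)$ and that one of the following holds:*

*(A) Assumption M, and $vpn^{2/q}=o(nS)$;*

*(B) Assumptions 1 and 2, and $\log p=O(n^{1/7})$.*

*Then the following statements are true.*

*(i) $d_K(nT_{n,p},\mathcal Q_\mu)\to0$, $n\widehat c_\alpha=c_\alpha+o_P(S)$, and $\widehat S/S\to1$ in probability.*

*(ii) If $\|\Sigma\|_{\rm op}=o(S)$, as is the case under (B), then $N^{1/2}(T_{n,p}-\Delta)/\widehat S$ converges in distribution to $N(0,1)$. Moreover, $\Psi=\Phi(N^{1/2}\Delta/S-z_\alpha)+o(1)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*(iii) Under (A), if $\tau_nvpn^{2/q}=o(nS)$, both tests reject with probability $\Psi+o(1)$. Under (B), so does $\varphi$.*

By (2.1), the growth condition in (A) holds for every covariate law when $p=o(n^{2-4/q})$. This includes fixed $p$. Under (B), part (ii) gives the normal limit and power function of Li et al. (2023), with a variance estimator that remains consistent beyond $p=n^2$.

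## 3 Asymptotic Optimality

### 3.1 Signals that can be detected

**Theorem 4.** *(a) Under Assumption M, $E_P(\varphi')\to1$ whenever*

$$\Delta\big/\big(S/n+\tau_nvpn^{2/q-2}\big)\to\infty.$$

*(b) Under Assumption 1 and $\log p=O(n^{1/7})$, $E_P(\varphi)\to1$ whenever $n\Delta/(\tau_nS)\to\infty$.*

### 3.2 Signals that cannot be detected

Define the largest standardized marginal effect

$$d(P)=v^{-1/2}\max_sE|E(Y\mid X_s)-E(Y)|.$$

For $p^{1/2}\le b\le p$ and $0<\delta\le b/3$, let

$$\mathcal A(b,\delta)=\{P\in\mathcal M_q:\ S\le bv,\ \Delta\ge\delta v\}.$$

By (2.1) this class would be empty for $\delta>b$.

**Theorem 5.** *(a) Put $C_0'=C_0+2^q$ for finite $q$, and $C_0'=C_0+4$ for $q=\infty$. Suppose a test has size at most $\alpha$ over the laws in $\mathcal M_q(C_0')$ that satisfy $H_0'$. For all $n$, $p$ and $P\in\mathcal M_q(C_0)$, its power at $P$ is at most*

$$\alpha\exp\{n\,d(P)^{1/(1-1/q)}\}.$$

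*(b) Let $C_0$ exceed a constant depending only on $q$, and let $\delta=o(b/n+pn^{2/q-2})$. Any sequence of tests satisfying the conclusion of Theorem 1 has infimal power at most $\alpha+o(1)$ over $\mathcal A(b,\delta)$.*

*(c) Let $c_1\le2$, $C_1\ge8$ and $\delta=o(b/n)$. Any sequence of tests satisfying the conclusion of Theorem 2 has infimal power at most $\alpha+o(1)$ over the laws that obey Assumption 1, $S\le bv$ and $\Delta\ge\delta v$.*

Part (a) says that marginal effects of size $o(n^{1/q-1})$ cannot be detected, however many there are. The proof follows the contamination idea of Bahadur and Savage (1956), with the moment scaling familiar from heavy-tailed mean estimation (Devroye et al., 2016). The additional point is that one rare subpopulation can cancel all $p$ marginal effects at once.

### 3.3 Comparison of the two null hypotheses

Since $\tau_n$ may diverge arbitrarily slowly, Theorems 4 and 5 give matching boundaries for $\delta$.

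| Null | Conditions | Detection boundary |
|---|---|---|
| $H_0'$ | Assumption M, $q<\infty$ | $b/n+pn^{2/q-2}$ |
| $H_0'$ | Assumption M, $q=\infty$ | $b/n+p/n^2$ |
| $H_0$ | Assumption 1, $\log p=O(n^{1/7})$ | $b/n$ |

Take $b=p^{1/2}$ and $p/n^{2-4/q}\to\infty$. There are then alternatives with $n\Delta/S\to\infty$ against which every test uniformly valid for $H_0'$ has trivial power. With only four moments this happens as soon as $p/n\to\infty$.

Omitting the margin can destroy the level. If $p/n^2\to\infty$ and $\log p=O(n^{1/7})$, the test $I(T_{n,p}>\widehat c_\alpha)$ rejects with probability tending to one along a sequence satisfying $H_0'$ and Assumption 1. This is shown in Section S.7.

## 4 Discussion

Dependence conditions are not needed to control the level of a cumulative covariance test. Under the marginal null, their removal costs the term $pn^{2/q-2}$ in the detection boundary.

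The results have several limits. Outside the conditions of Theorem 3(iii) the tests can be conservative, and the user must specify $q$. The level guarantees are asymptotic, and we have not studied the choice of $\tau_n$ numerically. Condition (B) and Theorem 4(b) restrict $\log p$, whereas Theorem 2 of Li et al. (2023) is stated without a growth condition. The restriction arises because the error from using ranks involves Hoeffding's dependence coefficients. We can compare their sum with $S^2$ only up to a power of $\log p$ (Lemma 3). Theorems 1, 2, 4(a) and 5 do not use that comparison.

# Supplement

Write $T=T_{n,p}$ and $\sigma=S/n$. Constants $C$ depend at most on $\alpha$ and on the constants in the assumptions in force. The symbol $E_i$ denotes integration over observation $i$.

## S.1. Reduction to a U-statistic of Order Two

For absolutely continuous $f$,

$$\int_0^1\chi_s(\mathbf x,u)f'(u)\,du=\int_0^1f(u)\,du-f\{F_s(X_s)\}.\tag{S.1}$$

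Take $f'(u)=\sqrt2\cos2\pi u$ and $f'(u)=\sqrt2\sin2\pi u$. The squares of the two resulting coefficients add up to $1/(2\pi^2)$. Each diagonal block of $\Sigma$ therefore has squared Hilbert–Schmidt norm at least $v^2/(8\pi^4)$, which gives $S\ge vp^{1/2}/28$. The rest of (2.1) follows from $|G_{12}|\le p$ and $\Delta^2\le E\langle\mu,\xi\rangle^2\le\|\Sigma\|_{\rm op}\Delta$.

Define

$$W_{123}=\sum_s\chi_s(\mathbf x_1,U_{3s})\chi_s(\mathbf x_2,U_{3s}),\quad\beta_{13}=\sum_s\chi_s(\mathbf x_1,U_{3s})\mu_s(U_{3s}),\quad J_3=\sum_s\mu_s(U_{3s})^2.$$

Then $|W_{123}|\le p$, and

$$E_1W_{123}=0,\quad E_3W_{123}=G_{12},\quad E_2(e_2W_{123})=\beta_{13},\quad E_1(e_1\beta_{13})=J_3,\quad EJ_3=\Delta.$$

Put $\overline H=N^{-1}\sum_{i<j}H_{ij}$ and

$$\omega_0=n^{-3}E(e_1^2e_2^2W_{123}^2+ve_1^2G_{12}^2)+n^{-4}E\{(ve_1^2+v^2)W_{123}^2\},$$

$$\omega_1=n^{-1}E(J_3^2)+n^{-2}E\{(e_1^2+v)\beta_{13}^2\}.$$

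**Lemma 1.** *We have $E(T-\overline H)^2\le C(\omega_0+\omega_1)$ and $E(A_{12}-G_{12})^2\le Cn^{-1}E(W_{123}^2)$. Moreover,*

$$N^{-2}\sum_{i<j}(A_{ij}\dot Y_i\dot Y_j-H_{ij})^2=O_P(\omega_0).\tag{S.2}$$

*Proof.* Consider the average of a kernel $f$ of fixed order over distinct indices. Its Hoeffding component indexed by a set $I$ of arguments has second moment at most $Cn^{-|I|}$ times the second moment of the conditional expectation of $f$ given those arguments.

By relabelling, $T$ is the average of $(e_1-e_2)(e_3-e_4)W_{135}$. We treat the four products separately.

- For $e_1e_3W_{135}$, the components with $I\subset\{1,3\}$ add up to $\overline H$. The others are indexed by $\{5\}$, $\{1,5\}$, $\{3,5\}$ and $\{1,3,5\}$. Their conditional expectations are $J_5$, $e_1\beta_{15}$, $e_3\beta_{35}$ and the kernel itself.
- For $e_2e_3W_{135}$, a nonzero component must have $I\supset\{1,2\}$. For $\{1,2\}$ and $\{1,2,5\}$, the conditional expectations have second moment at most $vE\beta_{15}^2$. For $\{1,2,3\}$ the conditional expectation is $e_2e_3G_{13}$. The remaining component has order four. The product $e_1e_4W_{135}$ is symmetric to this one.
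- For $e_2e_4W_{135}$, all nonzero components have order at least four.

Adding the bounds proves the first assertion.

Given observations 1 and 2, $A_{12}$ is the average over $(j,l,r)$ of $W_{12r}-W_{1lr}-W_{j2r}+W_{jlr}$. The same decomposition bounds the conditional expectation of $(A_{12}-G_{12})^2$ by

$$Cn^{-1}E_3(W_{123}^2+G_{13}^2+G_{23}^2)+Cn^{-2}\{E_3E_4(W_{134}^2+W_{234}^2)+EW_{345}^2\}.$$

This gives the second assertion. It also gives

$$E\{(A_{12}-G_{12})^2(e_1^2+v/n)(e_2^2+v/n)\}\le Cn^2\omega_0.$$

Finally, write

$$A_{ij}\dot Y_i\dot Y_j-H_{ij}=(A_{ij}-G_{ij})(e_i-\overline e)(e_j-\overline e)+G_{ij}\{\overline e^{\,2}-\overline e(e_i+e_j)\}.$$

Since $\overline e^{\,2}=O_P(v/n)$, Markov's inequality yields (S.2). $\square$

We have $\operatorname{var}(\overline H)\le C(\sigma\Delta+\sigma^2)$. Conditionally on the data, $T^*$ has mean zero and variance $\widehat S^2/N$. Chebyshev's inequality and Lemma 1 therefore give

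$$T-\Delta=O_P\{(\sigma\Delta+\sigma^2+\omega_0+\omega_1)^{1/2}\},\qquad\widehat c_\alpha=O_P(\sigma+\omega_0^{1/2}).\tag{S.3}$$

## S.2. Bounds under Arbitrary Dependence

Let $\Sigma_0=E\{\phi(\mathbf x)\otimes\phi(\mathbf x)\}$, $\lambda=\|\Sigma_0\|_{\rm op}$ and $\varrho=E(W_{123}^2)/E(G_{12}^2)$.

**Lemma 2.** *(a) Suppose $E(e^4)<\infty$ and $E(e^4\mid\mathbf x)\le B^2E(e^2\mid\mathbf x)$, and put $m=pB^2/n^2$. With an absolute constant $C$,*

$$\omega_0\le C(m\sigma+m^2),\qquad\omega_1\le C(m^{1/2}\Delta^{3/2}+m\Delta),\qquad E(H_{12}^4)\le n^2S^4(m/\sigma)^2.$$

*(b) Under Assumption 1, $S^2\asymp E(G_{12}^2)$, $\|\Sigma\|_{\rm op}\asymp\lambda$, and*

$$\omega_0\le C(\varrho/n)\sigma^2,\qquad\omega_1\le C\{(\lambda/S)\sigma\Delta+(\varrho/n)^{1/2}\sigma^{3/2}\Delta^{1/2}\}.$$

*Proof.* (a) Jensen's inequality gives $E(e^2\mid\mathbf x)\le B^2$. The kernel

$$\Sigma_{st}(u,u')=E\{e^2\chi_s(\mathbf x,u)\chi_t(\mathbf x,u')\}$$

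is thus bounded by $B^2$ and is $2B^2$-Lipschitz in each argument. If its maximum modulus is $a$, its modulus is at least $a/2$ on a square of side $a/(8B^2)$. Hence $a^2\le16B^2\|\Sigma_{st}\|_2$, and

$$E(e_1^2e_2^2W_{123}^2)=\sum_{s,t}E\,\Sigma_{st}(U_{3s},U_{3t})^2\le16B^2\sum_{s,t}\|\Sigma_{st}\|_2\le16B^2pS.$$

Also $E(e_1^2G_{12}^2)=\langle\Sigma,\Sigma_0\rangle_{\rm HS}\le pS$. Together with $|W_{123}|\le p$, these inequalities bound $\omega_0$.

Next, $\mu_s(0)=0$, and $\mu_s'(u)=E\{e\mid F_s(X_s)=u\}$ is bounded by $B$. Thus $\sup\mu_s^2\le2B\|\mu_s\|_2$, so that $J_3\le2B(p\Delta)^{1/2}$ and $EJ_3^2\le2Bp^{1/2}\Delta^{3/2}$. With $\beta_{13}^2\le pJ_3$, this bounds $\omega_1$. Conditioning on the covariates gives $EH_{12}^4\le B^4p^2S^2$, which is the last claim.

(b) The two comparisons and the bound on $\omega_0$ follow by conditioning on the covariates. By (S.1), $J_3-\Delta=-\langle\phi(\mathbf x_3),f\rangle$, where $f_s=2\mu_s\mu_s'$ and $\|f\|^2\le C\Delta$. Therefore $EJ_3^2\le\Delta^2+C\lambda\Delta\le C\lambda\Delta$.

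Let $C_{st}(u,u')=E\{\chi_s(\mathbf x,u)\chi_t(\mathbf x,u')\}$. The Cauchy–Schwarz inequality gives

$$E\beta_{13}^2=E\sum_{s,t}\mu_s(U_{3s})\mu_t(U_{3t})C_{st}(U_{3s},U_{3t})\le(EJ_3^2\,EW_{123}^2)^{1/2}\le C(\varrho S^3\Delta)^{1/2}.$$

This bounds $\omega_1$. $\square$

**Lemma 3.** *For every covariate law with continuous margins, $\varrho\le C\log^6(2p)$.*

*Proof.* Fix $s,t$, and let $F$ be the law of $(U_{1s},U_{1t})$. Put

$$D_{st}=\int C_{st}^2\,dF,\qquad R_{st}=\iint C_{st}^2\,du\,du'.$$

These are the coefficients of Hoeffding (1948) and Blum et al. (1961). We have $EW_{123}^2=\sum D_{st}$ and $EG_{12}^2=\sum R_{st}\ge p/90$. It suffices to prove, for each integer $L\ge1$, that

$$D_{st}\le C(L^6R_{st}+4^{-L}),\tag{S.4}$$

and then to take $L=\lceil\log_2(2p)\rceil$.

Let $\nu$ be $F$ minus Lebesgue measure, viewed on the torus. The $\nu$-measure of a rectangle is the rectangular increment of the periodic extension of $C_{st}$. Shift the dyadic grid by an independent uniform point $(a,b)$. Let $\mathcal D$ consist of its rectangles with both sides at least $2^{-L}$. They have $(L+1)^2$ shapes, and every corner is uniformly distributed. With $|Q|$ denoting area, it follows that

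$$\mathcal E=\sum_{Q\in\mathcal D}|Q|\,\nu(Q)^2\quad\text{satisfies}\quad E\mathcal E\le16(L+1)^2R_{st}.$$

We claim that $\sum_{\mathcal D}|\nu(Q)|^3\le CL^2\mathcal E$. Since $\nu(Q)\ge-|Q|$, the rectangles with $\nu(Q)\le4|Q|$ contribute at most $4\mathcal E$. To each remaining $Q$, assign $\widetilde Q\in\mathcal D$ containing it with $\nu(Q)/4<|\widetilde Q|\le\nu(Q)/2$. Then $F(\widetilde Q)\ge2|\widetilde Q|$, so $|\widetilde Q|\le\nu(\widetilde Q)$ and $F(\widetilde Q)\le2\nu(\widetilde Q)$. Rectangles of one shape are disjoint. Those of one shape assigned to a given $\widetilde Q$ thus contribute at most

$$16|\widetilde Q|^2F(\widetilde Q)\le32|\widetilde Q|\,\nu(\widetilde Q)^2.$$

Summing over $\widetilde Q$ and over shapes proves the claim.

By binary expansion, the arc $[a,u)$ consists of an arc shorter than $2^{-L}$ and at most $L$ dyadic arcs. Each of the latter is the left sibling of a dyadic arc containing $u$. For a product $Q$ of left siblings, let $Q^*$ be the product of the corresponding right siblings. Since $F$ has uniform margins,

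$$\nu\{[a,u)\times[b,u')\}^2\le2L^2\sum_Q\nu(Q)^2I\{(u,u')\in Q^*\}+8\cdot4^{-L}.$$

Integrate with respect to $F$. By $F(Q^*)\le|Q|+|\nu(Q^*)|$, Hölder's inequality and the claim, the integral is at most $CL^4\mathcal E+8\cdot4^{-L}$. Finally,

$$C_{st}(u,u')=\nu\{[a,u)\times[b,u')\}+C_{st}(a,u')+C_{st}(u,b)-C_{st}(a,b).$$

When $(u,u')\sim F$, each of the last three terms has mean square $R_{st}$. This proves (S.4). $\square$

## S.3. Gaussian Approximation and Sign Flipping

We use two facts about Gaussian quadratic polynomials.

**(G1)** If $Q$ is a nonconstant polynomial of degree at most two in independent normal variables, then

$$\sup_x\operatorname{pr}\{|Q-x|\le\varepsilon\operatorname{var}^{1/2}(Q)\}\le C\varepsilon^{1/2}.$$

This follows from Carbery and Wright (2001, Theorem 8), and it extends to nonconstant $L^2$ limits.

**(G2)** A law within Kolmogorov distance $o(1)$ of $\mathcal Q_0$ has $1-\alpha$ quantile $c_\alpha+o(\|\Gamma\|_{\rm HS})$.

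To see (G2), note that $\mathcal Q_0/\|\Gamma\|_{\rm HS}$ is a tight sequence of nonnegative combinations of independent centered $\chi_1^2$ variables. Pass to a subsequence along which the largest weight converges. A limit law is then either normal, or that of a positive multiple of $\chi_1^2$ plus an independent variable. Its support is an interval, so its quantiles are unique.

The next lemma uses Lindeberg replacement as in Mossel et al. (2010) and Wang and Xu (2022), and the two-copy argument of Hoeffding (1952). We include the proof for completeness.

Let $\eta_1,\ldots,\eta_n$ be independent centered elements of a separable Hilbert space, with finite fourth moments and covariances $\Gamma_i$. Let $\gamma_i$ be independent centered Gaussian elements with the same covariances. For a symmetric array $(a_{ij})$ with zero diagonal and a fixed vector $\zeta$, put

$$L_\zeta(y)=\sum_{i<j}a_{ij}\langle y_i,y_j\rangle+\sum_i\langle\zeta,y_i\rangle,\qquad V^2=\operatorname{var}\{L_0(\eta)\},$$

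$$\mathcal K=\sum_iE\Big\{\Big(\sum_ja_{ij}^2\langle\eta_i,\Gamma_j\eta_i\rangle\Big)^2+\sum_ja_{ij}^4\langle\eta_i,\eta_j\rangle^4+\langle\zeta,\eta_i\rangle^4\Big\}.$$

**Lemma 4.** *Suppose $V>0$, $\operatorname{var}\{L_\zeta(\eta)\}=O(V^2)$ and $\mathcal K=o(V^4)$. Then $d_K\{L_\zeta(\eta),L_\zeta(\gamma)\}\to0$. The conditional law of $L_0(\epsilon_1\eta_1,\ldots,\epsilon_n\eta_n)$ given the data is within Kolmogorov distance $o_P(1)$ of the law of $L_0(\gamma)$. Both conclusions persist if $o_P(V)$ terms are added.*

*Proof.* Scale so that $V=1$, and replace $\eta_i$ by $\gamma_i$ one index at a time. In any hybrid sequence $y$, the part of $L_\zeta$ involving index $i$ is $D_i=\langle y_i,\zeta+\sum_ja_{ij}y_j\rangle$. Its first two moments given the other indices are unchanged by the replacement, and $\sum_iED_i^2=O(1)$. Conditioning on $y_i$ gives

$$ED_i^4\le8E\Big\{3\Big(\sum_ja_{ij}^2\langle y_i,\Gamma_jy_i\rangle\Big)^2+\sum_ja_{ij}^4\langle y_i,y_j\rangle^4+\langle\zeta,y_i\rangle^4\Big\}.$$

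For positive semidefinite $K$,

$$E\langle\gamma_i,K\gamma_i\rangle^2\le3\{\operatorname{tr}(K\Gamma_i)\}^2\le3E\langle\eta_i,K\eta_i\rangle^2.$$

Hence $\sum_iED_i^4\le C\mathcal K$, and $\sum_iE|D_i|^3=O(\mathcal K^{1/2})\to0$. Taylor's formula gives $Ef\{L_\zeta(\eta)\}-Ef\{L_\zeta(\gamma)\}\to0$, uniformly over functions bounded by a given constant together with their first three derivatives.

Now take two independent sequences of signs. The pair $(\epsilon_i\eta_i,\epsilon_i'\eta_i)$ has the same mean and covariance as two independent copies of $\gamma_i$. Apply the same replacement to the functions $f(x)$ and $f(x)f(x')$. It shows that the conditional expectation of $f\{L_0(\epsilon\eta)\}$ differs from $Ef\{L_0(\gamma)\}$ by $o(1)$ in $L^2$.

By (G1), smooth approximations of indicators transfer these conclusions to distribution functions at any finite set of quantiles of the Gaussian polynomial. Monotonicity gives convergence in Kolmogorov distance. The last assertion also follows from (G1). $\square$

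**Lemma 5.** *Suppose $E(e^4)<\infty$, $\Delta=O(\sigma)$, $\omega_0+\omega_1=o(\sigma^2)$ and $EH_{12}^4=o(n^2S^4)$. Then the conclusions of Theorem 3(i) hold.*

*Proof.* Let $y_1,y_2$ be independent copies of a random element with finite fourth moment. Let $K$ be positive semidefinite, and put $f_i=\langle y_i,Ky_i\rangle$. Then

$$Ef_1^2=\langle K,E(f_1\,y_1\otimes y_1)\rangle_{\rm HS}\le\|K\|_{\rm HS}\{E(f_1f_2\langle y_1,y_2\rangle^2)\}^{1/2}.$$

A second application of the Cauchy–Schwarz inequality yields

$$E\langle y_1,Ky_1\rangle^2\le\|K\|_{\rm HS}^2\,(E\langle y_1,y_2\rangle^4)^{1/2}.\tag{S.5}$$

Take $\eta_i=\xi_i-\mu$, $a_{ij}=1$ for $i\ne j$, and $\zeta=(n-1)\mu$. Then $N(\overline H-\Delta)=L_\zeta(\eta)$ and $V^2=N\|\Gamma\|_{\rm HS}^2\sim NS^2$. The linear part has variance at most $n^3S\Delta=O(V^2)$. By Jensen's inequality,

$$k:=(E\langle\eta_1,\eta_2\rangle^4)^{1/2}\le16(EH_{12}^4)^{1/2}=o(nS^2).$$

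Using (S.5) with $K=\Gamma$ and $K=\mu\otimes\mu$, we obtain

$$\mathcal K\le n^3S^2k+n^2k^2+n^5\Delta^2k=o(V^4).$$

Thus Lemma 4 applies. With $Z=n^{1/2}\overline\gamma$,

$$n\{\Delta+N^{-1}L_\zeta(\gamma)\}=\mathcal Q_\mu-\Big\{\frac1{n-1}\sum_i\|\gamma_i-\overline\gamma\|^2-\operatorname{tr}\Gamma\Big\}.$$

The last braces have mean zero and variance $2\|\Gamma\|_{\rm HS}^2/(n-1)$. Lemma 1 and (G1) now give $d_K(nT,\mathcal Q_\mu)\to0$.

Since $E(H_{12}-\langle\eta_1,\eta_2\rangle)^2\le CS\Delta=o(S^2)$, (S.2) shows that $T^*=N^{-1}L_0(\epsilon\eta)+o_P(\sigma)$. The last display also holds with $\mu$, $\zeta$ and $\Delta$ set to zero. Lemma 4 and (G2) therefore give $n\widehat c_\alpha=c_\alpha+o_P(S)$.

Finally, $N^{-1}\sum_{i<j}H_{ij}^2$ has mean $S^2$. Its variance is at most $C(n^{-1}E\langle\xi,\Sigma\xi\rangle^2+n^{-2}EH_{12}^4)$, which is $o(S^4)$ by (S.5). With (S.2), this gives $\widehat S/S\to1$ in probability. $\square$

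## S.4. Truncation of the Response

Let $P\in\mathcal M_q$. By invariance, take $EY=0$ and $v=1$. Uniform integrability gives $\widehat v\to1$ in probability.

For $q<\infty$, choose $\kappa_n\to\infty$ and set

$$B_0=\kappa_nn^{1/q},\qquad Y^\circ=YI(|Y|\le B_0).$$

A superscript $\circ$ refers to the law of $(\mathbf x,Y^\circ)$. The original and truncated samples differ with probability at most $C_0\kappa_n^{-q}\to0$. Lemma 2(a) applies to the truncated law with $B=2B_0$, that is, with $m=4\kappa_n^2pn^{2/q-2}$.

The map $\phi$ is unchanged, has mean zero and satisfies $\|\phi\|^2\le p$. Moreover, $E|Y-Y^\circ|\le C_0B_0^{1-q}$ and $E|e^2-(e^\circ)^2|\le CB_0^{2-q}$. Consequently,

$$\|\mu-\mu^\circ\|=o(m^{1/2}),\qquad\|\Sigma-\Sigma^\circ\|_{\rm HS}=o(nm),\qquad\sigma^\circ=\sigma+o(m).\tag{S.6}$$

For $q=\infty$, set $Y^\circ=Y$ and $m=C_0p/n^2$. Lemma 2(a) applies again, and (S.6) is trivial.

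## S.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence of dimensions and null laws. Truncate with $\kappa_n=\tau_n^{1/4}$, so that $h'/m\to\infty$ in probability. By (S.6), $\Delta^\circ=o(m)$. Passing to subsequences leaves two cases.

*Case 1: $m=o(\sigma^\circ)$.* By Lemma 2(a), Lemma 5 applies to the truncated law. For that law,

$$\mathcal Q_\mu^\circ-\mathcal Q_0^\circ=2n^{1/2}\langle\mu^\circ,Z^\circ\rangle+n\Delta^\circ=o_P(S^\circ).$$

Hence $\operatorname{pr}(T>\widehat c_\alpha)\to\alpha$ by (G1). A nonnegative margin can only lower the rejection probability.

*Case 2: $\sigma^\circ=O(m)$.* Lemma 2(a) and (S.3) give $T=O_P(m)$ and $\widehat c_\alpha=O_P(m)$. Thus $E(\varphi')\to0$. $\square$

*Proof of Theorem 2.* First consider

$$\varphi_1=I(T>\widehat c_\alpha+\tau_n\widehat v\ell/n^2).$$

Condition on all the covariates. The matrix $A$ is then fixed. The $e_i$ are independent and centered, with variances at least $c_1$ and fourth moments at most $C_1$. We show that the rejection probability is at most $\alpha+o(1)$ along every sequence of such matrices and error laws. The bound is then uniform and can be integrated over the covariates.

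If $A=0$, the test does not reject. Otherwise let $\|A\|_F$ denote the Frobenius norm, and pass to subsequences.

Suppose $\ell=o(\|A\|_F)$. Use (2.2) and Lemma 4 with $\eta_i=e_i$, $a_{ij}=A_{ij}$ and $\zeta=0$. Here $V\asymp\|A\|_F$ and $\mathcal K\le C\ell^2\|A\|_F^2=o(V^4)$. Also,

$$\sum_{i<j}A_{ij}^2(\dot Y_i\dot Y_j-e_ie_j)^2=O_P(V^2/n).$$

The law of $T$ and the conditional law of $T^*$ therefore approach the same continuous law in Kolmogorov distance. Hence $\operatorname{pr}(T>\widehat c_\alpha)\to\alpha$.

Suppose instead that $\|A\|_F=O(\ell)$. Chebyshev's inequality shows that $T$ and $\widehat c_\alpha$ are $O_P(\ell/n^2)$. Since $\operatorname{pr}(\widehat v\ge c_1/2)\to1$, the rejection probability tends to zero. This proves $E(\varphi_1)\le\alpha+o(1)$.

Finally, $\varphi=\max(\varphi_1,\varphi')$, where $\varphi'$ is taken with $q=\infty$. In Case 1 of the preceding proof, $E(\varphi)\le\operatorname{pr}(T>\widehat c_\alpha)\to\alpha$. In Case 2, $E(\varphi)\le E(\varphi_1)+o(1)$. $\square$

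## S.6. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (i) Under (A), choose $\kappa_n$ in Section S.4 so slowly that $m=o(\sigma)$. By (S.6), $S^\circ/S\to1$ and $\Delta^\circ=O(\sigma)$. Lemmas 2(a) and 5 give the conclusions for the truncated law.

To return to $P$, let $w$ have independent standard normal coordinates in an orthonormal basis. Represent

$$\mathcal Q_\mu=(\|\Gamma^{1/2}w\|^2-\operatorname{tr}\Gamma)+2n^{1/2}\langle\Gamma^{1/2}\mu,w\rangle+n\Delta,$$

and use the same $w$ for the truncated law. By (S.6),

$$\|\Gamma-\Gamma^\circ\|_{\rm HS}=o(S),\qquad n^{1/2}\|\mu-\mu^\circ\|=o(S^{1/2}),\qquad n^{1/2}\|\mu\|=O(S^{1/2}).$$

Also $\|\Gamma^{1/2}-(\Gamma^\circ)^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma^\circ\|_{\rm op}^{1/2}$. Each of the three terms in the representation thus changes by $o(S)$ in $L^2$. Facts (G1) and (G2) transfer the conclusions to $P$.

Under (B),

$$\lambda^4\le\operatorname{tr}(\Sigma_0^4)=E(G_{12}G_{23}G_{34}G_{41})=o(S^4),$$

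and $EH_{12}^4=o(nS^4)$. Lemma 3 gives $\varrho/n=O(n^{-1/7})$. Lemmas 2(b) and 5 now apply.

(ii) The linear term of $\mathcal Q_\mu$ has variance at most $4n\Delta\|\Sigma\|_{\rm op}=o(S^2)$. By Lyapunov's theorem, $\mathcal Q_0/(\sqrt2S)$ converges to $N(0,1)$. Both statements follow from (i).

(iii) By (i) and (G1), it suffices to show that the margin is $o_P(\sigma)$. Under (A) this follows from the stated condition and $h\le h'$. Under (B), (S.5) gives

$$E\sum_i\Big(\sum_{j\ne i}G_{ij}^2\Big)^2\le n^3E(G_{12}^2)(EG_{12}^4)^{1/2}+n^2EG_{12}^4=o(n^{7/2}S^4).$$

Lemma 1 gives $E\sum_{i\ne j}(A_{ij}-G_{ij})^2\le Cn\varrho S^2$. Therefore $\ell^2/(nS)^2=O_P(n^{-1/4}+n^{-1/7})$. Since $\tau_n=O(\log n)$, we obtain $h=o_P(\sigma)$. $\square$

*Proof of Theorem 4.* (a) Truncate with $\kappa_n=\tau_n^{1/4}$. By (S.6), $\Delta^\circ/\Delta\to1$ and $\sigma^\circ+m=o(\Delta)$. Lemma 2(a) and (S.3) give $T/\Delta\to1$ in probability and $\widehat c_\alpha+h'=o_P(\Delta)$.

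(b) Lemmas 2(b) and 3, with (S.3), give $T/\Delta\to1$ in probability and $\widehat c_\alpha=O_P(\sigma)$. By Lemma 1, $\ell\le\|A\|_F=O_P(nS)$. Thus $h=O_P(\tau_n\sigma)=o_P(\Delta)$. $\square$

## S.7. Proof of Theorem 5

(a) Normalize so that $EY=0$ and $v=1$. Let $g_s(x)=E(Y\mid X_s=x)$ and $d=d(P)\le1$. The case $d=0$ is trivial. Otherwise put $\varepsilon=d^{1/(1-1/q)}$ and $B=\varepsilon^{-1/q}\ge1$, so that $\varepsilon B=d$.

Define a law $P^\dagger$ as follows. Draw independent signs $\epsilon,\epsilon'$ and set $Y=B(\epsilon+\epsilon')$. Given the signs, draw the $X_s$ independently, with densities

$$1-\frac{E_P|g_s(X_s)|}{d}+\frac2d\max\{-\epsilon g_s(x),0\}$$

with respect to $F_s$. These are probability densities because $E_Pg_s(X_s)=0$. For each Borel set $D$,

$$E_{P^\dagger}\{YI(X_s\in D)\}=-\frac Bd\int_Dg_s\,dF_s.$$

Hence $P_0=(P+\varepsilon P^\dagger)/(1+\varepsilon)$ satisfies $H_0'$. Its covariates have continuous margins, and its response has mean zero and variance at least one.

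For finite $q$, $E_{P_0}|Y|^q\le C_0+2^q$. For $q=\infty$, both components satisfy $E(Y^4\mid\mathbf x)\le(C_0+4)E(Y^2\mid\mathbf x)$, and so does their mixture. Thus $P_0\in\mathcal M_q(C_0')$. The conclusion follows from $P^{\otimes n}\le(1+\varepsilon)^nP_0^{\otimes n}$.

(b), (c) Let $Y=\epsilon+\epsilon'$. Call a covariate *active* if, given the signs, it has density $1+\rho\epsilon\operatorname{sign}(1/2-u)$ on $(0,1)$. An active covariate is marginally uniform, with

$$\mu_s(u)=\rho\min(u,1-u),\qquad\|\mu_s\|_2^2=\rho^2/12.$$

In both models below, $E(Y^2\mid\mathbf x)=v=2$ and $E(Y^4\mid\mathbf x)=8$. The moment assumptions thus hold with constants depending only on $q$, and $(S/v)^2=\sum_{s,t}R_{st}$.

*Model I*, for $\delta=o(pn^{2/q-2})$. Let all covariates be active and conditionally independent, with $\rho^2=24\delta/p$. Then $\Delta=\delta v$. For $s\ne t$, $C_{st}(u,u')=\mu_s(u)\mu_t(u')$, so

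$$(S/v)^2\le p/90+\Delta^2\le b^2.$$

Moreover, $d(P)=\rho/\sqrt2=o(n^{1/q-1})$. Part (a) bounds the power by $\alpha+o(1)$.

*Model II*, for $\delta=o(b/n)$. Let $k=\lfloor b\rfloor$ covariates equal a single active covariate, with $\rho^2=24\delta/k$. Let the others be independent uniform noise. Then $\Delta=\delta v$ and $(S/v)^2=(k^2+p-k)/90\le b^2$. The model with $\rho=0$ satisfies $H_0$. The chi-squared divergence between the two sample laws is at most $(1+\rho^2)^n-1\to0$. The power is again at most $\alpha+o(1)$.

Model II proves (c). For (b), use at each $n$ the model corresponding to the larger of $pn^{2/q-2}$ and $b/n$. $\square$

It remains to verify the last claim of Section 3.3. Take $q=\infty$ and $b=p^{1/2}$ in Model I. Choose $\tau_n$ and $\delta$ so that

$$\tau_np^{1/2}/n=o(\delta),\qquad\delta=o\{\min(p/n^2,p^{1/2})\}.$$

Theorem 4(b) gives $\operatorname{pr}(T>\widehat c_\alpha)\to1$ in this model. The associated law $P_0$ from part (a) satisfies $H_0'$ and Assumption 1. The two sample laws are within total variation distance $n\varepsilon\to0$, so the same limit holds under $P_0$.

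## S.8. Proof of Proposition 1

In both models $H_0'$ holds and $Y-E(Y\mid\mathbf x)=\epsilon$. Independence of the covariates gives $EG_{12}^2=p/90$, $EG_{12}^4=O(p^2)$ and $\operatorname{tr}(\Sigma_0^4)=O(p)$, so Assumption 2 holds. Also $\varrho=3$. For $Y=\epsilon$, Lemma 2(b) and (S.3) give $nT=O_P(p^{1/2})$.

(a) Let $\widehat G_{ij}$ be $G_{ij}$ computed with empirical distribution functions. In each coordinate their values at the observations are $0,1/n,\ldots,(n-1)/n$. The average of $\widehat G_{ij}$ over pairs is therefore

$$p\Big\{\frac{(n-1)(2n-1)}{6n^2}-\frac{2n-1}{3n}+\frac13\Big\}=-\frac{p(n-1)}{6n^2}.$$

Since $\min_i\dot Y_i^2\to1$ in probability, Jensen's inequality gives $S_{n,p}\ge\{1+o_P(1)\}p/(6n)$. Thus $nT/S_{n,p}=O_P(n/p^{1/2})=o_P(1)$.

(b) With probability at least $1-1/n$, all $Y_i$ equal their noise signs, so $nT=O_P(p^{1/2})$. However, $v=1+n^2$, and (2.1) gives $S\ge n^2p^{1/2}/28$. $\square$
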